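# Transposition Numbers of Liveness Proofs in First-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotan and Shoham prove liveness properties with implicit rankings built from seven main constructors. One constructor may transpose up to $k$ pairs of elements before comparing two states. We ask how large $k$ must be, over finite ordered domains and without auxiliary state. For stabilization under a central scheduler, the answer is 0 for Dijkstra's 4-state protocol, and exactly 1 for his 3-state protocol and for Ghosh's protocol. The latter two have no irreflexive inductive transition invariant that is regular, or first-order with arbitrary built-in relations. A first-order one needs $n/\mathrm{polylog}\,n$ bits of history on $n$ machines. For termination of rendezvous systems from all states, we characterize when such an invariant exists. Finally, with one fairness assumption, each of the answers $0,1,2,\dots,\infty$ occurs, however deeply the constructors are nested.

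## 1 Introduction

A proof by ranking only has to compare the two ends of a transition. The implicit rankings of Lotan and Shoham [15] exploit this: they are first-order formulas that imply the decrease of a rank, which itself need not be definable.

Their constructor DomPerm approximates sums and cardinalities by comparing two states pointwise after at most $k$ transpositions. They use it with $k=4$ for Dijkstra's 3-state protocol, and also use it for the 4-state protocols of Dijkstra and Ghosh. Transpositions introduce existential quantifiers, for which the solver needs hints from the user. They also make DomPerm the only constructor whose formulas need not be transitive [15, App. A].

We ask how many of these transpositions are necessary. The *transposition number* of a liveness problem is the least $k$ that suffices for some composition of the constructors. It cannot be read off a given ranking function. Constructors can be nested, their leaves are arbitrary formulas, and a lexicographic argument can sometimes replace a sum.

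The question also bears on other proof methods. Liveness-to-safety reductions, inductive transition invariants and regular ranking relations all compare states that are arbitrarily many steps apart. We show that one transposition can prove what no first-order or regular comparison of this kind can, and that this already happens for Dijkstra's 3-state protocol.

**Contributions.** All results concern finite ordered domains and systems in which every state is initial.

- We give a criterion that excludes regular and first-order inductive transition invariants, and bounds from below the history needed to obtain a first-order one (Section 4).
- Under a central scheduler, we show that the transposition number is 0 for Dijkstra's 4-state protocol and 1 for the other two protocols (Section 5).
- For termination of rendezvous systems, we show that a first-order or regular invariant exists exactly when a lexicographic tuple of shrinking sets suffices. This is decidable in polynomial time (Section 6).
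- For problems with one fairness assumption, we show that every additional transposition adds power, and that some problems need more than any finite number (Section 7).

Sections 2 and 3 give examples and background, and Section 8 discusses related work. The main text gives the constructions and the idea of each proof. Full proofs are in Appendices A–D.

## 2 Motivating Examples

**Example 1.** Each machine is on or off. A step switches two machines off and a third one on. To see that the number of machines that are on decreases, transpose the third machine with one of the first two and compare pointwise.

Now try to prove termination by saving a state and maintaining that it never recurs. After many steps, the saved and current states differ in many places and in both directions. The invariant seems to have to compare two large cardinalities. Theorem 3 shows that no first-order invariant avoids this difficulty.

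**Example 2.** A state of Dijkstra's 3-state protocol can be drawn as a row of arrows, each moving in the direction it points [7]. Two arrows pointing the same way can merge into one pointing the other way. So four left-moving arrows can become two right-moving arrows, travel right, and become one left-moving arrow.

Arrows thus move left for free and move right at a price of four for one. This resembles Example 1, and it leads to the same lower bound.

## 3 Preliminaries

**Liveness problems.** The instance of size $n$ has the ordered domain $\{0,\dots,n-1\}$, and its states are structures over this domain. We consider properties $\Box\Diamond r\to\Diamond q$. A *step* $s\to s'$ is a transition between two states that violate $q$. It is *helpful* if $s$ satisfies $r$. Outside Section 7, all steps are helpful.

A closed implicit ranking $(\varphi_\le,\varphi_<)$ *proves* the problem if, in every instance, all steps satisfy $\varphi_\le(s',s)$ and all helpful steps satisfy $\varphi_<(s',s)$. We say that it is *conserved* and *reduced*, respectively. Since all states are initial, this is the rule of [15, Sec. 4.1], read over finite ordered domains.

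*Advice* means additional immutable relations, chosen arbitrarily for each $n$. Our lower bounds allow advice, and our upper bounds use only the order.

**Terms.** A *term* is a composition of the constructors Bin, Pos, PW, Lex, DomPW, DomLex and DomPerm of [15, Sec. 5]. It compares a lower and a higher state, each with an assignment to its parameters. The *children* of a composite term are indexed by a set $Y$. For Lex they are its arguments. For a domain constructor they are the instances of its argument, one for each value of the aggregated variables $\vec y$.

- $\mathrm{Bin}(\alpha)$ is conserved if $\alpha$ on the lower side implies $\alpha$ on the higher side. It is reduced if $\alpha$ holds on the higher side only.
- $\mathrm{Lex}(R_1,\dots,R_j)$ and $\mathrm{DomLex}(R,\vec y,\ell)$ are conserved if, for every $u\in Y$, child $u$ is conserved or some child $u^*\prec u$ is reduced. For Lex, $\prec$ is the order of the arguments. For DomLex, $\ell$ is required to define the same strict partial order $\prec$ in both states.
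- $\mathrm{DomPerm}(R,\vec y,k)$ is conserved if, for some product $\sigma$ of at most $k$ disjoint transpositions of $Y$, each lower child $u$ is conserved relative to the higher child $\sigma(u)$.

A composite term is reduced if, in addition, one of these comparisons of children is a reduction. For DomPerm we follow the prose of [15]. Its displayed side condition ranges only over $i<j$, which does not quite force disjointness.

The other three constructors can be eliminated. DomPW is DomLex with the empty order. The formulas of PW imply those of Lex, and the formulas of $\mathrm{Pos}(\vec t,\ell)$ imply those of $\mathrm{DomPW}(\mathrm{Bin}(\ell(\vec u,\vec t)),\vec u)$. All constructors are monotone in their arguments, so these replacements preserve proofs.

For a definable set $S$, with value $S'$ after a step, we use four abbreviations. Each is conserved when $S'=S$.

| Name | Term | Reduced when |
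|---|---|---|
| $\mathrm{Sub}(S)$ | $\mathrm{DomPW}(\mathrm{Bin}(i\in S),i)$ | $S'\subsetneq S$ |
| $\mathrm{Left}(S)$ | $\mathrm{DomLex}(\mathrm{Bin}(i\in S),i,<)$ | the least changed element leaves $S$ |
| $\mathrm{Right}(S)$ | $\mathrm{DomLex}(\mathrm{Bin}(i\in S),i,>)$ | the greatest changed element leaves $S$ |
| $\mathrm{Card}_k(S)$ | $\mathrm{DomPerm}(\mathrm{Bin}(i\in S),i,k)$ | at most $k$ elements enter, and more leave than enter |

$\mathrm{Card}_k(S)$ is also conserved when at most $k$ elements enter and equally many leave.

**Random restrictions.** A first-order formula with advice translates into $\mathrm{AC}^0$ formulas, that is, AND–OR formulas of constant depth and size polynomial in $n$. A *$p$-random restriction* $\rho$ independently leaves each variable free with probability $p$, and otherwise fixes it uniformly. Write DT for decision-tree depth. We use this form of Håstad's switching lemma.

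**Fact 1** ([10, Thm. 1.1]). *If $F$ is an AND–OR formula of depth $d+1$ and size $S$, then $\Pr[\mathrm{DT}(F|_\rho)\ge t]\le(p\lambda)^t$ for all $p\in[0,1]$ and integers $t\ge1$, where $\lambda=O(32^d(\frac{\log S}{d}+1)^d)$.*

For $\mathrm{AC}^0$ formulas, $\lambda=(\log n)^{O(1)}$.

## 4 Transpositions and Two-State Invariants

**Definition 1.** The *width* of a term is the largest $k$ in its DomPerm constructors, or 0 if there are none. The *transposition number* of a problem is the least width of a term that proves it, or $\infty$ if no term does.

**Definition 2.** A *two-state invariant* is a relation $I$ on the states of each instance such that:

1. $y\to x$ implies $I(y,x)$;
2. $I(y,x)$ and $x\to x'$ imply $I(y,x')$;
3. $I(y,y)$ never holds.

It is *$\mathrm{AC}^0$ with $g$ history bits* if $I(y,x)\iff\exists\gamma\in\{0,1\}^g.\ J(y,x,\gamma)$ for some $J$ in $\mathrm{AC}^0$. When states are words of local states, it is *regular* if a finite automaton recognizes it by reading both words synchronously.

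These are the irreflexive inductive transition invariants, in the terminology of [19]. They include every transitive irreflexive relation that contains the steps.

They also arise from a monitor that saves an arbitrary state and reports an error if it recurs [4]. Restrict an inductive invariant of the monitor to the moments at least one step after saving. Then existentially quantify its history variables, whose updates never block a step. The result is a two-state invariant. It is regular if the history variables are unary relations and the monitor's invariant is first-order without advice.

**Lemma 1.** *If all steps are helpful and a term of width 0 proves the problem, then $I(y,x):=\varphi_<(x,y)$ is a two-state invariant.*

Our obstruction to such invariants is a family of states that hold an amount $t$ of fuel and a set $X$ of data. Deleting a datum yields one unit of fuel, and $G$ units pay for rewriting all the data.

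**Definition 3.** An *$(m,G)$-reservoir* is a family of states $s(t,X)$ of one instance, for $0\le t\le2G$ and $X\subseteq\{1,\dots,m\}$, such that:

- **(R1)** $s(t,X\cup\{i\})\to^*s(t+1,X)$ for $t<2G$ and $i\notin X$;
- **(R2)** $s(t+G,X)\to^+s(t,X')$ for $t\in\{0,G\}$ and all $X,X'$;
- **(R3)** as a word, $s(t,X)$ is a prefix of fixed length that depends only on $t$, followed by letters that each depend only on one bit of $X$.

**Theorem 1.** *Suppose that every sufficiently large instance has an $(m,G)$-reservoir with $m=\Omega(n)$ and $G\le n$. Then no two-state invariant is regular, and every $\mathrm{AC}^0$ two-state invariant has at least $n/(\log n)^{O(1)}$ history bits. In particular, none is first-order, even with advice.*

The proof saves the state $s(G,\emptyset)$ and considers the largest amount of fuel that the invariant permits together with data $X$. Inductiveness forces this amount to drop whenever an element is added to $X$. Neither an automaton nor a shallow formula can be that sensitive.

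## 5 Self-Stabilizing Protocols

The machines are $0,\dots,N$, where $N=n-1\ge2$, and one enabled move is executed at a time. *Edge $i$* joins machines $i-1$ and $i$, and is represented by the domain element $i$.

**Dijkstra's 3-state protocol [6] and Ghosh's protocol [9]** (see also [2]). Machine $i$ holds $a_i\in\mathbb Z_\mu$, with $\mu=3$ and $\mu=4$ respectively. An interior machine may increment its value if a neighbor holds $a_i+1$.

Label edge $i$ by $d_i=a_i-a_{i-1}$, and write ◁ for $+1$ and ▷ for $-1$. These two labels are the *arrows*. On adjacent edges, the interior moves are
$$(\triangleright,\ e)\to(0,\ e-1),\qquad(e,\ \triangleleft)\to(e+1,\ 0).\tag{1}$$
The protocols differ at the ends.

- In Dijkstra's protocol, machine 0 may decrement $a_0$ if $d_1=\triangleleft$. Machine $N$ may set $a_N:=a_0+1$ if $a_{N-1}=a_0$ and $a_N\ne a_0+1$.
- In Ghosh's protocol, $a_0$ is odd and $a_N$ is even. Machine 0 may add 2 if $d_1=\triangleleft$, and machine $N$ may add 2 if $d_N=\triangleright$.

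The target is that at most one label is nonzero, which implies that exactly one machine can move.

**Dijkstra's 4-state protocol [6].** Machine $i$ holds bits $x_i$ and $\mathit{up}_i$, with $\mathit{up}_0$ true and $\mathit{up}_N$ false. Edge $i$ carries ▷ if $x_{i-1}\ne x_i$. It carries ◁ if $x_{i-1}=x_i$, $\mathit{up}_{i-1}$ and $\neg\mathit{up}_i$. The arrows are the privileges.

- Firing ▷ at edge $i$ flips $x_i$ and, if $i<N$, sets $\mathit{up}_i$.
- Firing ◁ at edge $i$ clears $\mathit{up}_{i-1}$ if $i>1$, and flips $x_0$ if $i=1$.

There is always an arrow, and the target is that there is only one.

**Theorem 2.** *The transposition number of stabilization is 0 for Dijkstra's 4-state protocol. It is 1 for Dijkstra's 3-state protocol and for Ghosh's protocol, and these two satisfy the conclusions of Theorem 1.*

For the latter two, the same holds with the weaker target that exactly one machine can move. The lower bound turns Example 2 into a reservoir. For the upper bounds, let $E_\triangleright$ and $E_\triangleleft$ be the sets of edges carrying each arrow.

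**A ranking for the 3-state protocol.** Let $\delta=a_N-a_0$. Let $\mathit{lead}$ say that the leftmost arrow is ◁, and let $P$ be $E_\triangleright$ without the leftmost arrow. Machine $N$ can create an arrow, so we use the spare element 0 as a credit that pays for it:
$$S=E_\triangleright\cup E_\triangleleft\cup\{0\mid\delta=0\ \vee\ (\delta=2\wedge\mathit{lead})\}.$$
The ranking has a single DomPerm, with a single transposition:
$$\mathrm{Lex}\big(\mathrm{Card}_1(S),\ \mathrm{Left}(P),\ \mathrm{Bin}(\mathit{lead}),\ \mathrm{Bin}(\delta=0),\ \mathrm{Left}(E_\triangleright),\ \mathrm{Right}(E_\triangleleft)\big).\tag{2}$$

**A ranking for Ghosh's protocol.** Let $Z$ be the set of edges with nonzero labels. Let $\mathit{lead}$ say that the first of these carries ◁, and $\mathit{trail}$ that the last carries ▷. We use
$$\mathrm{Lex}\big(\mathrm{Card}_1(Z),\ \mathrm{Bin}(\mathit{lead}),\ \mathrm{Bin}(\mathit{trail}),\ \mathrm{Left}(E_\triangleright),\ \mathrm{Right}(E_\triangleleft)\big).\tag{3}$$

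**A ranking for Dijkstra's 4-state protocol.** Let $e$ be the first edge with an arrow, $P=\{i>e\mid i\in E_\triangleright\}$ and $U=\{i\ge e\mid\mathit{up}_i\}$. We use
$$\mathrm{Lex}\big(\mathrm{Left}(P),\ \mathrm{Sub}(U),\ \mathrm{Bin}(e\in E_\triangleleft),\ \mathrm{Left}(E_\triangleright),\ \mathrm{Sub}(\mathit{up})\big).\tag{4}$$

## 6 Rendezvous Systems

A *rendezvous system* has a finite set of local states and a finite nonempty set of rules. A rule is a nonempty tuple of *arcs* $(p_1,q_1),\dots,(p_j,q_j)$. A step chooses distinct machines in states $p_1,\dots,p_j$ and moves them to $q_1,\dots,q_j$.

For a set $C$ of rules, let $\Gamma_C$ be the directed graph of all their arcs. Call $C$ *recurrent* if it is nonempty and every arc of $\Gamma_C$ lies within a strongly connected component.

**Theorem 3.** *For termination of a rendezvous system from all states, the following are equivalent, and decidable in polynomial time.*

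1. *No set of rules is recurrent.*
2. *Some $\mathrm{Lex}(\mathrm{Sub}(S_1),\dots,\mathrm{Sub}(S_h))$ proves termination, where each $S_i$ consists of the machines whose local state is in a fixed set.*
3. *The transposition number is 0.*
4. *There is a first-order two-state invariant, possibly with advice.*
5. *There is a regular two-state invariant.*

On this class, then, arbitrary quantifiers, advice and automata prove no more than the lexicographic relational rankings of [16]. The idea is that a recurrent set of rules lets one group of machines pay for swapping the states of two bystanders, which is enough to build a reservoir. The rule of Example 1 is recurrent, so its transposition number is exactly 1.

## 7 The Hierarchy of Transposition Numbers

A state of the problem $\mathcal E_k$ is a set $A$ together with a flag $r$. The property is $\Box\Diamond r\to\Diamond(A=\emptyset)$. If $r$ holds, a transition deletes one element of $A$. Otherwise it performs an *exchange*, replacing $A$ by any $B$ with $|B|=|A|$ and $|A\setminus B|\le k$. The next value of $r$ is arbitrary.

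In $\mathcal E_\infty$, the bound $k$ is replaced by the requirement that the elements of $A\setminus B$ and $B\setminus A$ alternate along the order. All these systems are first-order definable, and the rank $|A|$ shows that they satisfy the property.

**Theorem 4.** *For every $k\in\mathbb N\cup\{\infty\}$, the transposition number of $\mathcal E_k$ is $k$, with or without advice.*

For finite $k$, the upper bound is $\mathrm{Card}_k(A)$. For the lower bound, exchanges are reversible, so they preserve rank exactly. In a term of width $w$, this means that after $L$ exchanges, each list of children's ranks is within $2wL$ changes of one of polynomially many original lists. But $L$ exchanges can alter $2kL$ elements. If $w<k$, counting shows that each list depends on few elements. Random restrictions carry this conclusion from the leaves to the root.

## 8 Related Work and Concluding Remarks

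The closest work is [15]. It supplies the constructors, observes that only DomPerm fails to be transitive, and gives the arithmetic reading of terms that we adapt in Appendix D. It does not show that DomPerm is ever necessary. It also suggests viewing implicit rankings as descriptions of the two-state invariants used in liveness-to-safety proofs [17]. For the saved-state monitor, Lemma 1 confirms this view at width 0, while Theorem 2 shows that at width 1 there may be no first-order invariant at all.

Lotan, Elad, Padon and Shoham [14] extend implicit rankings to infinite domains and add prophecy timers. Our lower bounds do not cover timers, temporal prophecy [18] or additional fairness assumptions. Our terms also omit the two linear-sum constructors from the appendix of [15], which are not needed for any of its examples.

The arrow notation is Dijkstra's [7], and counting arrows or unequal neighbors is standard in stabilization proofs [3, 7, 9, 12]. The 3-state ranking of [15] encodes the function of Kessels [12], which includes a weighted count. Ranking (2) replaces the weights by one credit and a lexicographic component.

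Regular transitive ranking relations are used for termination in regular model checking [13], and regular abstractions have been used to verify Dijkstra's $k$-state protocol [11]. By Theorem 2, no regular transitive ranking relation exists for the 3-state protocol. The regular half of Theorem 1 is a Myhill–Nerode argument. The use of restrictions to make formulas depend on boundedly many variables goes back to [1, 8]. Arranging rules in layers, as in the easy direction of Theorem 3, is also a familiar idea; see [5] for population protocols.

Our rankings are proved correct by hand over finite domains, and we have not run them through a solver. We leave open whether the hierarchy is strict at every level for termination without fairness, where reversible steps are unavailable.

## A Proofs for Two-State Invariants

**Proof of Lemma 1.** We show by induction on terms of width 0 that two consecutive conservations compose to a conservation, which is a reduction if either of them is. This is clear for Bin.

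For Lex and DomLex, both comparisons use the same order $\prec$. Let $M$ be the set of children reduced in at least one of them.

- If no element of $M$ precedes $u$, then child $u$ is conserved in both comparisons. By induction it is conserved in the composition, and reduced if $u\in M$.
- Otherwise, $u$ is preceded by a minimal element of $M$, which is reduced in the composition by the first case.

So the composition is a conservation, and a reduction if $M\ne\emptyset$. Thus $\varphi_<$ is transitive. It is irreflexive because the constructors are sound. ∎

**Proof of Theorem 1.** Let $I$ be a two-state invariant, $y=s(G,\emptyset)$ and $D=\{x\mid I(y,x)\}$. The set $D$ is closed under steps, contains every successor of $y$, and omits $y$. By (R2), it contains every $s(0,X)$ and no $s(2G,X)$. Hence
$$h(X)=\max\{t\mid s(t,X)\in D\}$$
is defined and is less than $2G$. Applying (R1) with $t=h(X\cup\{i\})$ gives
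$$h(X\cup\{i\})<h(X)\qquad(i\notin X).\tag{5}$$

*Regular invariants.* Suppose an automaton with $K$ states recognizes $I$. Cut its input $(y,s(t,X))$ after the prefix given by (R3). The set of automaton states from which the rest is accepted depends only on $X$, and it determines $h(X)$. So $h$ takes at most $2^K$ values. By (5) it takes at least $m+1$, a contradiction for large $n$.

*$\mathrm{AC}^0$ invariants.* Suppose $I=\exists\gamma.J$ with $g$ history bits. For $t<2G$ and $\gamma\in\{0,1\}^g$, put $F_{t,\gamma}(X)=J(y,s(t,X),\gamma)$. By (R3), Fact 1 applies to all these functions with a common $\lambda=(\log n)^{O(1)}$.

For every $X$, taking $t=h(X)$ and a witnessing $\gamma$ gives, by (5),
$$F_{t,\gamma}(X)=1,\qquad F_{t,\gamma}(X\cup\{i\})=0\quad\text{for all }i\notin X.\tag{6}$$

Let $p=1/(2\lambda)$. Choose $X$ uniformly, and independently put each element in a set $V$ with probability $p$. Fixing the variables outside $V$ according to $X$ gives a $p$-random restriction $\rho$. For the pair $(t,\gamma)$ in (6), a decision tree for $F_{t,\gamma}|_\rho$ must query all of $V\setminus X$ on input $X\cap V$.

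The size of $V\setminus X$ is binomial with mean $pm/2$. By Chebyshev's inequality, it is at least $pm/4$ with probability at least $1/2$, once $pm\ge16$. Fact 1 and a union bound over all $(t,\gamma)$ give
$$\tfrac12\le2G\cdot2^g\cdot2^{-pm/4}.$$
Therefore $g\ge m/(8\lambda)-\log_2(4G)\ge n/(\log n)^{O(1)}$. ∎

## B Proofs for the Protocols

Theorem 2 follows from Lemma 1, Theorem 1 and the next four claims. In the case analyses, "component $j$ is reduced" includes the assertion that all earlier components are conserved.

**Claim 1.** *Ranking (2) is reduced by every step of the 3-state protocol.*

*Proof.* A step starts with at least two arrows. An interior move, on edges $i$ and $i+1$, preserves $\delta$. It can therefore add 0 to $S$ only by making $\mathit{lead}$ true.

- **▷0 → 0▷.** One element of $S$ moves, and $\mathit{lead}$ is unchanged. If the arrow is not leftmost, component 2 is reduced. Otherwise $P$ is unchanged and component 5 is reduced.
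- **0◁ → ◁0.** One element of $S$ moves, components 2–5 are unchanged, and component 6 is reduced.
- **▷◁ → 00.** $S$ loses two edges and gains at most the element 0. Component 1 is reduced.
- **◁◁ → ▷0.** $S$ loses $i+1$, and $\mathit{lead}$ cannot become true. Component 1 is reduced.
- **▷▷ → 0◁.** $S$ loses $i$. If the arrow at $i$ was not leftmost, $\mathit{lead}$ is unchanged and component 1 is reduced. Otherwise $S$ gains at most the element 0 and $P'=P\setminus\{i+1\}$, so component 2 is reduced.

A move of machine 0 turns ◁ into ▷ on edge 1, increments $\delta$ and changes $\mathit{lead}$ from true to false. If $0\in S'$, then $\delta'=0$, so $\delta=2$ and $0\in S$. Hence $S'\subseteq S$. Since $P$ is unchanged, component 3 is reduced.

A move of machine $N$ starts with $d_N=\delta\in\{0,2\}$ and ends with $d_N=\delta=1$, so $0\notin S'$.

- If $\delta=2$, edge $N$ changes from ▷ to ◁, and $S'\subseteq S$. This arrow is not leftmost, so $P$ loses $N$ and component 2 is reduced.
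- If $\delta=0$, then $S$ gains $N$ and loses 0. Both $P$ and $\mathit{lead}$ are unchanged, and component 4 is reduced. ∎

**Claim 2.** *Ranking (3) is reduced by every step of Ghosh's protocol.*

*Proof.* A move (1) with $e\ne0$ strictly shrinks $Z$. A move with $e=0$ moves one element of $Z$, preserves $\mathit{lead}$ and $\mathit{trail}$, and reduces component 4 or 5.

Moves at the ends preserve $Z$. Machine 0 reduces component 2. Machine $N$ preserves $\mathit{lead}$, because $|Z|\ge2$, and reduces component 3. ∎

**Claim 3.** *Ranking (4) is reduced by every step of Dijkstra's 4-state protocol.*

*Proof.* All machines before $e$ have $\mathit{up}$ true, since the first machine with $\mathit{up}$ false has an arrow on its left edge. Consider the arrow that fires.

- **▷ at $i>e$.** Edge $e$ remains first. $P$ loses $i$ and otherwise changes only at $i+1$. Component 1 is reduced.
- **◁ at $i>e$.** If $i-1=e$, then $\mathit{up}_e$ was true, so edge $e$ carries ▷ and keeps it. Thus $e$ and $P$ are always unchanged, and $U$ loses $i-1$. Component 2 is reduced.
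- **▷ at $e$.** There is another arrow, so $e<N$. Edge $e$ loses its arrow. If $e+1\in P$, then $P'\subseteq P\setminus\{e+1\}$ and component 1 is reduced. Otherwise the first arrow becomes ▷ at $e+1$, with $P'=P$ and $U'\subseteq U$, and component 4 is reduced.
- **◁ at $e>1$.** The first arrow becomes ◁ at $e-1$. Components 1–4 are unchanged, and component 5 is reduced.
- **◁ at $e=1$.** The arrow becomes ▷, while $P$ and $U$ are unchanged. Component 3 is reduced. ∎

**Claim 4.** *The 3-state protocol and Ghosh's protocol satisfy the hypothesis of Theorem 1.*

*Proof.* We use only the moves (1). A *cell* is a block of $\mu$ edges. It is *full* if all carry ◁, and *empty* if all carry 0. Put $b=(\mu-1)^2$. Three operations are available.

(a) A full cell can be emptied. Merge all its arrows into the leftmost one, whose label becomes $\mu=0$.

(b) A full cell can move left into an adjacent empty cell, one arrow at a time.

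(c) A group of $b$ consecutive arrows ◁ can become one ◁ at any position in the run of zeros on its right. First merge them in groups of $\mu-1$, obtaining $\mu-1$ arrows ▷. Move the last of these to the chosen position, and merge the others into it. The resulting label is $-(\mu-1)=1$.

Let $G=bm$ and $a_0=1$. The state $s(t,X)$ consists, from left to right, of:

- $2G$ fuel cells, of which the first $t$ are full and the rest empty;
- $m$ data cells, of which those in $X$ are full and the rest empty;
- the labels ◁◁◁, followed by zeros.

The largest $m$ that fits is $\Omega(n)$, and $G\le n$. The labels in each cell sum to zero, so the values inside a cell depend only on whether it is full. This gives (R3). For $\mu=4$ it also gives $a_N=0$, as required.

For (R1), the $j$-th full cell of $s(t+1,X)$ is at or to the left of the $j$-th full cell of $s(t,X\cup\{i\})$. Move the cells into place by (b), in increasing order of $j$.

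For (R2), empty all data cells by (a). Fill the cells of $X'$ from right to left by (c), always using the rightmost remaining fuel arrows. This uses $b|X'|\le G$ fuel cells. Then empty the last $G-b|X'|$ full fuel cells by (a).

The final three arrows are never touched, so three machines can move throughout. These runs therefore avoid both versions of the target. ∎

## C Proof of Theorem 3

**(1) implies (2).** Start with the set $C$ of all rules. While $C$ is nonempty, some rule in it has an arc $(p,q)$ such that $p$ is unreachable from $q$ in $\Gamma_C$. Let the next set $S_i$ consist of the machines whose local state can reach $p$ in $\Gamma_C$, and remove that rule from $C$.

No rule present at this stage adds a machine to $S_i$, and the removed rule takes one out. So the rule removed at stage $i$ conserves the first $i-1$ components and reduces component $i$.

This procedure never removes a rule of a recurrent set, and it gets stuck only at a recurrent set. It therefore decides (1) in polynomial time.

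**(2) implies (3), (4) and (5).** The term has width 0, and (3) implies (4) by Lemma 1. The invariant obtained from (2) is first-order without advice, hence regular.

**Each of (4) and (5) implies (1).** Let $C$ be recurrent. We build reservoirs and apply Theorem 1.

For each ordered pair $p\ne q$ in one component of $\Gamma_C$, choose a walk from $p$ to $q$ and back. Take a run in which one machine, the *courier*, follows this walk, while every other role in each rule application is played by a fresh machine. Execute all these runs on disjoint machines. Add one application of a rule of $C$ on fresh machines, so that the combined run is nonempty.

Let $c$ be the number of machines used. A *cell* is a block of $c$ machines. It is *full* if it is in the initial configuration of this run, and *empty* if it is in the final one. Thus a full cell can be emptied. Since $C$ is recurrent, each machine's full and empty states lie in one component.

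While emptying a cell, we can swap the states $p\ne q$ of any two outside machines, provided they lie in one component. The courier for $(p,q)$ stays idle at $p$. The outside machine at $p$ takes its place for the walk to $q$, and the outside machine at $q$ takes its place for the walk back.

At most $c$ such swaps interchange a full cell with an empty one. So, with $b=c+1$:

> Any $b$ full cells can be emptied while any one other, empty cell is filled.

Let $G=b^2m$. The state $s(t,X)$ has $2G$ fuel cells, of which the first $t$ are full and the rest empty. They are followed by $m$ groups of $b$ cells, where group $i$ is full if $i\in X$ and empty otherwise. Leftover machines stay idle in a fixed state. We can take $m=\Omega(n)$ with $G\le n$, and (R3) holds.

For (R1), use group $i$ to fill fuel cell $t+1$. For (R2), empty all data cells, fill each of the $b|X'|$ required cells using the last $b$ full fuel cells, and empty further fuel cells until $t$ remain. ∎

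## D Proof of Theorem 4

For finite $k$, the term $\mathrm{Card}_k(A)$ proves $\mathcal E_k$. Suppose that a term of width $w<k\le\infty$ also proves it, possibly with advice. Throughout, $n$ is sufficiently large, and constants may depend on the term and on $k$.

A *node* is an occurrence of a subterm together with an assignment to its parameters. Two nodes are *alike* if they come from the same occurrence. An *atom* is an instance of a formula $\alpha$ in a Bin, or of a formula $\ell$ in a DomLex. Fix an integer $C$ such that there are at most $n^C$ nodes and at most $n^C$ atoms.

**Ranks.** Each node $\nu$ gets a rank $f_\nu(s)\in\mathbb N$. For Bin it is the truth value of $\alpha$. For DomPerm it is the sum of the children's ranks. For Lex and DomLex, let $H$ bound all ranks of children of this occurrence in the instance, and put
$$f_\nu(s)=\sum_{u\in Y}M^{e(u)}f_{\nu u}(s),\qquad M=|Y|H+1,\qquad e(u)=|\{u'\mid u\prec u'\}|.$$
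Here $\nu u$ is child $u$ of $\nu$, and $\prec$ is evaluated in $s$. Call a conservation between alike nodes *tight* if the two ranks are equal.

**Claim 5.** *Conservation implies that the rank does not increase, and reduction that it decreases. A tight conservation between composite nodes gives a permutation $\sigma$, moving at most $2w$ indices, such that each lower child $u$ is tightly conserved relative to the higher child $\sigma(u)$.*

*Proof.* Use induction on the term. Bin is immediate. For DomPerm, sum the inequalities between matched children. Equality of the sums forces equality in each of them.

For Lex and DomLex, both sides have the same weights. Suppose some child is not conserved, and choose such a child $u$ with $e(u)$ maximal. The children that are not conserved raise the sum by at most $|Y|HM^{e(u)}<M^{e(u)+1}$. Some $u^*\prec u$ is reduced, which lowers it by at least $M^{e(u^*)}\ge M^{e(u)+1}$. So the rank decreases and the conservation is not tight. If all children are conserved, argue as for DomPerm with $\sigma$ the identity. ∎

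Identify a nonempty set $A$ with the state $(A,\mathit{false})$, and let $f$ be the rank of the root. An idle exchange that sets $r$, followed by a deletion, shows that
$$f(A\setminus\{a\})<f(A)\qquad(a\in A,\ |A|\ge2).\tag{7}$$
The *row* of a composite node is the vector $\mathrm{row}_\nu(A)=(f_{\nu u}(A))_{u\in Y}$.

**Claim 6.** *Suppose $B$ is reachable from $A$ by $L$ exchanges. For every composite node $\nu$ there is an alike node $\nu'$ such that $\mathrm{row}_\nu(B)$ and $\mathrm{row}_{\nu'}(A)$ differ in at most $2wL$ entries. Every $\ell$-atom has the same value in $A$ and $B$.*

*Proof.* A single exchange can be reversed, so the root is conserved in both directions and the conservation is tight. Apply Claim 5 from the root downwards. Every node at $B$ is then tightly conserved relative to an alike node at $A$, and their rows differ in at most $2w$ entries. Conservation of a DomLex node also requires $\ell$ to be unchanged. Iterate $L$ times. ∎

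A *cube* is a family $\{A_0\cup X\mid X\subseteq V\}$, with $A_0$ nonempty and disjoint from $V$. A function on a cube is a *$c$-junta* if it depends on at most $c$ elements of $V$.

**Claim 7.** *For each height $h$ there are constants $c$ and $\varepsilon>0$ such that every large instance has a cube with $|V|\ge n^\varepsilon$ on which all $\ell$-atoms are constant and the ranks of all nodes of height at most $h$ are $c$-juntas.*

At the height of the root, this claim contradicts (7), which says that $f$ depends on every element of $V$. It therefore completes the proof of the theorem.

*Proof.* For height 0, apply Fact 1 to all atoms, with $p=n^{-1/2}$ and $t=3C+3$. Since $p\lambda\le n^{-1/3}$, with probability at least $1-1/n$ every atom becomes a $2^t$-junta. With probability tending to 1, also $|V|\ge n^{1/3}$ and $A_0\ne\emptyset$.

Moving one element is an exchange, since $k\ge1$. By Claim 6, each $\ell$-atom is therefore a symmetric function on the cube. It ignores some element of $V$, so it ignores all of them. On this cube and its subcubes, a node's row consequently determines its rank.

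Now assume the claim for $h$, with constants $c$ and $\varepsilon$. Let $\nu$ have height $h+1$, and let $W\subseteq V$ be the set of elements on which its row depends. We show that $|W|\le n^{\varepsilon/4}$, and then shrink the cube.

*Step 1: independent entries.* For each $i\in W$, choose an entry $u_i$ of the row that depends on $i$. This entry is a $c$-junta, so flipping $i$ changes it at a fraction at least $2^{-c}$ of the points of the cube. By averaging, there is a point $X$ at which this happens for all $i$ in some $W'\subseteq W$ with $|W'|\ge2^{-c}|W|$.

Join distinct $i,j\in W'$ if entry $u_i$ depends on $j$ or entry $u_j$ depends on $i$. This graph has at most $(c-1)|W'|$ edges. By Turán's theorem it has an independent set $T$ of even size
$$2z\ge\frac{|W|}{2c\,2^c}-1.$$

Consider the sets $B$ that agree with $X$ outside $T$. On these sets, for each $i\in T$, entry $u_i$ takes one value when $i\in B$ and a different value when $i\notin B$. The indices $u_i$ for $i\in T$ are distinct.

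For any vector $\xi$ indexed by $Y$, let $\pi(\xi)$ be the set of $i\in T$ for which $\xi_{u_i}$ is the first of these two values. Then $\pi$ does not increase Hamming distance, and $\pi(\mathrm{row}_\nu(B))=B\cap T$.

*Step 2: counting.* List $T$ as $i_1<\dots<i_{2z}$. Let $A^*$ agree with $X$ outside $T$ and contain exactly $i_1,i_3,\dots,i_{2z-1}$ from $T$.

Suppose $B$ agrees with $X$ outside $T$ and is reachable from $A^*$ by $L$ exchanges. By Claim 6, $B\cap T$ is within distance $2wL$ of one of the at most $n^C$ sets $\pi(\mathrm{row}_{\nu'}(A^*))$, with $\nu'$ alike to $\nu$. So the number of such $B$ is at most
$$n^C(2z+1)^{2wL}.\tag{8}$$

- If $k$ is finite, we may remove any $kL$ elements of $A^*\cap T$ and insert any $kL$ elements of $T\setminus A^*$. Thus $\binom z{kL}^2$ is at most (8). For constant $L$ this gives $z^{2(k-w)L}=O(n^C)$. Taking $L>2C/\varepsilon$ yields $z=o(n^{\varepsilon/4})$.
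- If $k=\infty$, one exchange can move $i_{2j-1}$ to $i_{2j}$ for any set of indices $j$. Thus $2^z\le n^C(2z+1)^{2w}$, and $z=O(\log n)$.

In both cases $|W|\le n^{\varepsilon/4}$ for large $n$, uniformly in $\nu$.

*Step 3: shrinking the cube.* Keep each element of $V$ free with probability $n^{-\varepsilon/2}$, and fix the others to be absent. For a given node, the probability that at least $c'$ elements of its set $W$ stay free is at most
$$\big(n^{\varepsilon/4}\,n^{-\varepsilon/2}\big)^{c'}=n^{-\varepsilon c'/4}.$$
Take an integer $c'\ge\max(c,\,4(C+1)/\varepsilon)$. With probability at least $1-1/n$, the ranks of all nodes of height at most $h+1$ become $c'$-juntas. With probability tending to 1, at least $n^{\varepsilon/3}$ elements stay free. Some choice satisfies both conditions, which proves the claim for $h+1$. ∎
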